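\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\toind{\overset{d}{\longrightarrow}}
\def\toinp{\overset{p}{\longrightarrow}}
\def\one{\mathbf 1}
\def\R{\mathbb R}

\begin{document}
\begin{center}
{\Large\textbf{Asymptotic exogeneity and uniform inference for an AR($p$) model with intercept and infinite variance}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} We study an AR($p$) model with intercept whose parameters and initial values form an arbitrary bounded sequence, so that stationary, unit, nearly unit, moderately deviating and explosive roots may occur together. The errors are iid, have a positive density with finite Fisher information, and belong to the Feller class, which contains the domain of attraction of every stable law. When the variance is infinite, we prove that the model is locally asymptotically equivalent, in Le Cam's sense, to a linear regression on the lags of an independent copy of the series. When the variance is finite, this equivalence always fails at the random walk. We also estimate the flat-prior posterior of the autoregressive coefficients consistently in total variation, without knowing the error density. Under infinite variance, this one statistic gives confidence intervals for any linear combination of these coefficients with asymptotically exact coverage, uniformly on compact parameter sets. It also gives estimators whose local average risk under bounded loss attains the bound for a known density. For centered infinite variance errors attracted to the normal law, it yields a uniformly valid joint region for the intercept and the coefficients.

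\section{Introduction}

Persistent economic and financial series are commonly described by the autoregression
\begin{equation}\label{mod}
y_t=\mu+\rho_1y_{t-1}+\cdots+\rho_py_{t-p}+e_t,\qquad t=1,\ldots,n,
\end{equation}
with iid errors. Its behavior depends on the roots of $\lambda^p-\rho_1\lambda^{p-1}-\cdots-\rho_p$. A root may lie i) at a fixed point inside the unit circle, ii) on the circle, iii) within $O(1/n)$ of it, iv) at an intermediate distance on either side, or v) at a fixed point outside. For $p=1$, $\mu\ne0$ and errors attracted to the normal law, Liu and Liu (2018) examine least squares in each of these cases. They report rates and limits that change with the case and with the finiteness of the variance. They close by asking for inference, such as a confidence region for $(\mu,\rho)$, that is valid in all cases at once.

When the variance is finite, much is known. Uniformly valid procedures for nonexplosive models are given by Mikusheva (2007), Holberg and Ditlevsen (2023) and Andrews, Li and Zheng (2026). Liu and Peng (2019) build a unified region for $(\mu,\rho)$ when $p=1$. Magdalinos and Petrova (2025) use constructed instruments to obtain a normal $t$-statistic for one root anywhere on the real line. Efficiency under an unknown error density has been studied one regime at a time: see Kreiss (1987) for stationary roots, Jeganathan (1995) and Jansson (2008) for unit roots, and Koul and Pflug (1990) for an explosive root.

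When the variance is infinite, the closest earlier result is due to Knight (1989). He showed that M-estimators in a random walk converge faster than least squares and are asymptotically normal after studentization. Davis, Knight and Liu (1992) and Andrews, Calder and Davis (2009) treat stationary models, where the limits are optimizers of nonquadratic random functions. Sohrabi and Zarepour (2015) treat roots on the unit circle. In these papers the roots are fixed and the errors are attracted to a stable law. The last two turn to resampling for inference.

In this paper we show that, under infinite variance, the cases need not be told apart. We assume a positive error density with finite Fisher information, Feller's tail condition, and bounded parameters and initial values. The roots may be complex or repeated, and may drift in any manner. The results are as follows.
\begin{itemize}
\item Model \eqref{mod} is locally asymptotically equivalent to a regression on an independent copy of its own lags, along every bounded parameter sequence, if and only if the variance is infinite (Theorem \ref{th:exo}).
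\item Whatever the variance, the flat-prior posterior of $\rho=(\rho_1,\ldots,\rho_p)^\top$ can be estimated without knowing the density, the tails or the roots (Theorem \ref{th:adapt}).
\item The quantiles of this estimate are uniformly valid confidence bounds for all linear combinations of $\rho$ if and only if the variance is infinite. For centered infinite variance errors attracted to the normal law, we also obtain the joint region that Liu and Liu asked for (Theorem \ref{th:cover}).
\item Under infinite variance, the Bayes rules of the estimate attain the best local average risk for bounded losses, even among estimators that know the density (Theorem \ref{th:risk}).
\end{itemize}
We know of no earlier procedure for infinite variance errors that is both uniformly valid over the roots and efficient. Two familiar mechanisms lie behind Theorem \ref{th:exo}. Large errors are nearly independent of bounded scores, as in Knight (1989). An explosive path is fixed by its early errors, as in Anderson (1959). We combine them in one coupling, which needs neither a limit law nor a quadratic expansion of the likelihood.

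Section 2 describes the method and states the results. Section 3 contains the proofs, and Section 4 discusses their scope.

\section{Methodology and main results}

Write $q=p+1$, $\theta=(\mu,\rho^\top)^\top$, $Y_t=(y_{t-1},\ldots,y_{t-p})^\top$ and $x_t=(1,Y_t^\top)^\top$. Let $l(x)=E[e_1^2\one(|e_1|\le x)]$. We impose three conditions.
\begin{itemize}
\item C1) The $e_t$ are iid with a fixed, positive, absolutely continuous density $f$, and $I_f=\int f'^2/f<\infty$.
\item C2) The parameter $\theta$ and the nonrandom values $y_0,\ldots,y_{1-p}$ may depend on $n$, but are bounded.
\item C3) $\limsup_{x\to\infty}x^2P(|e_1|>x)/l(x)<\infty$.
\end{itemize}
Condition C3) is that of Feller (1967). It holds in the domain of attraction of every stable law. In particular it holds when $l$ is slowly varying, which is the assumption of Liu and Liu (2018). The errors need not be symmetric or have a mean. Because C2) allows arbitrary sequences, each limit asserted under C2) is uniform on compact sets of parameters and initial values.

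For real $k\ge1$, define $b_k\ge1$ by
\[
G(b_k)=G(1)/k,\qquad\text{where }G(x)=E\min(e_1^2/x^2,1).
\]
Then $b_k^2/k=E\min(e_1^2,b_k^2)/G(1)\ge1$, and this ratio tends to infinity exactly when $Ee_1^2=\infty$.

\subsection{Limit theory for the likelihood}

Let $\{e_t'\}$ be an independent copy of $\{e_t\}$. Given an integer $T_n\le n$ and a number $K_n$, put
\begin{equation}\label{swap}
(e_t^*,\varepsilon_t)=\begin{cases}(e_t',e_t),&\text{if }t>T_n\text{ and }\max(|e_t|,|e_t'|)\le K_n,\\ (e_t,e_t'),&\text{otherwise.}\end{cases}
\end{equation}
Exchanging two iid variables on a symmetric set preserves their joint law. Hence $\{e_t^*\}$ and $\{\varepsilon_t\}$ are \emph{independent} iid sequences with density $f$. Let $x_t^*$ be the regressors that \eqref{mod} generates from $\{e_t^*\}$, with the same $\theta$ and initial values. The first sequence keeps the early and the large errors, and so determines the regressors. The second keeps the remaining errors, and so determines the likelihood.

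\begin{lemma}\label{lem:design}
Under C1)--C3) there are nonrandom invertible matrices $N_n$ such that $z_t=N_n^\top x_t$ and $z_t^*=N_n^\top x_t^*$ have the following properties.
\begin{itemize}
\item[i)] $\sum_{t=1}^n|z_t|^2=O_p(1)$.
\item[ii)] For each fixed $m\ge0$, $\max_{|J|\le m}\|(\sum_{t\le n,\,t\notin J}z_tz_t^\top)^{-1}\|=O_p(1)$.
\item[iii)] For each fixed $t$, $z_t\toinp0$.
\item[iv)] If $Ee_1^2=\infty$, one can choose $T_n,K_n\to\infty$ so that $nK_n^2/b_n^2\to0$ and
\[
\sum_{t\le T_n}|z_t|^2+\sum_{t=1}^n|z_t-z_t^*|^2\toinp0.
\]
\end{itemize}
\end{lemma}

We use these choices from now on. Consider two experiments indexed by $|h|\le R$. In $\mathcal E_n(R)$ we observe \eqref{mod} with parameter $\theta+N_nh$. In $\mathcal E_n^*(R)$ we observe
\[
x_t^*\quad\text{and}\quad x_t^{*\top}(\theta+N_nh)+\varepsilon_t,\qquad t=1,\ldots,n.
\]
The latter is an ordinary regression: its design is independent of its errors and does not depend on $h$. The likelihood ratios are
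\[
Z_n(h)=\prod_{t=1}^n\frac{f(e_t-h^\top z_t)}{f(e_t)},\qquad Z_n^*(h)=\prod_{t=1}^n\frac{f(\varepsilon_t-h^\top z_t^*)}{f(\varepsilon_t)}.
\]
Let $\pi_n=Z_n/\int_{\R^q}Z_n$ and $\pi_n^*=Z_n^*/\int_{\R^q}Z_n^*$ be the posterior densities under a flat prior. We use the same symbol for a density and its measure.

\begin{theorem}\label{th:exo}
Assume C1)--C3), and let $R>0$.
\begin{itemize}
\item[i)] If $Ee_1^2=\infty$, then
\[
\sup_{|h|\le R}E|Z_n(h)-Z_n^*(h)|\to0,\qquad \int_{\R^q}(1+|h|)\,|\pi_n(h)-\pi_n^*(h)|\,dh\toinp0.
\]
In particular, the Le Cam distance between $\mathcal E_n(R)$ and $\mathcal E_n^*(R)$ tends to zero.
\item[ii)] If $Ee_1^2<\infty$, this distance does not tend to zero at the random walk $\theta=(-Ee_1,1,0,\ldots,0)^\top$.
\end{itemize}
\end{theorem}

\begin{remark}
Part i) does not say that either experiment converges, and it does not require individual observations to be negligible. It therefore covers fixed explosive roots and stationary models with stable errors, where a few observations carry much of the information.
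\end{remark}

\subsection{Limit theory for an unknown error density}

Let $\check Y_t=Y_t-n^{-1}\sum_{s=1}^nY_s$ and $D(r)=\{\sum_{t=1}^n(\check Y_t^\top r)^2\}^{1/2}$ for $r\in\R^p$. As a pilot estimator, let $(\tilde\mu,\tilde\rho)$ minimize $\sum_t\{1+(y_t-m-Y_t^\top r)^2\}^{1/2}$ over $(m,r)$.

\begin{lemma}\label{lem:pilot}
Under C1)--C3), $D(\tilde\rho-\rho)=O_p(1)$.
\end{lemma}

Put $\eta=n^{-1/100}$, and let $\phi_n$ be the centered normal density with standard deviation $\eta^4$. Define a function $\hat g$ and a probability density $\hat\pi_n$ on $\R^p$ by
\[
\hat g(x)=\eta+\frac1n\sum_{t=1}^n\phi_n(x-y_t+\check Y_t^\top\tilde\rho),\qquad
\hat\pi_n(r)\propto\one\{D(r-\tilde\rho)\le\log n\}\prod_{t=1}^n\hat g(y_t-\check Y_t^\top r).
\]
Both depend on the data alone. Let $\rho_h$ denote the last $p$ coordinates of $\theta+N_nh$, and let $\bar\pi_n$ be the density of $\rho_h$ under $\pi_n$. Thus $\bar\pi_n$ is the marginal posterior of $\rho$ for someone who knows $f$.

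\begin{theorem}\label{th:adapt}
Under C1)--C3), with finite or infinite variance,
\[
\int\{1+D(r-\rho)\}\,|\hat\pi_n(r)-\bar\pi_n(r)|\,dr\toinp0,\qquad \int D(r-\rho)\,\hat\pi_n(r)\,dr=O_p(1).
\]
In particular, the mean $\hat\rho$ of $\hat\pi_n$ satisfies $D(\hat\rho-\rho)=O_p(1)$.
\end{theorem}

\begin{remark}
Adaptation by kernel estimation goes back to Stone (1975), and its use for slopes with centered regressors to Bickel (1982). Since the likelihood here need not be locally quadratic, we estimate the whole function and not only its score.
\end{remark}

\begin{remark}
Let $p=1$, fix $\mu\ne0$, and suppose also that $Ee_1=0$ and $l$ is slowly varying. The norms in the proof of Lemma \ref{lem:design} give the order of $D(1)$, and hence a rate for $\hat\rho$. It is $b_n\asymp\sqrt{nl(b_n)}$ for fixed $|\rho|<1$, and $n^{3/2}$ for $\rho=1+c/n$. It is $n^{3\alpha/2}\rho^n$ for $\rho=1+c/n^\alpha$ with $c>0$ and $0<\alpha<1$. Each exceeds the least squares normalization in Liu and Liu (2018) by the factor $\sqrt{l(b_n)}$.
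\end{remark}

\subsection{Limit theory for confidence regions}

For nonrandom $a\in\R^p\setminus\{0\}$, which may depend on $n$, define
\[
U_{n,a}=\hat\pi_n\{r:a^\top r\le a^\top\rho\},\qquad U_n(r)=\hat\pi_n\{r':D(r'-\hat\rho)\le D(r-\hat\rho)\}.
\]
Let $F_p$ be the $\chi^2_p$ distribution function, and put
\[
S_n(m,r)=\frac{\sum_t(y_t-m-Y_t^\top r)}{\{\sum_t(y_t-m-Y_t^\top r)^2\}^{1/2}}.
\]

\begin{theorem}\label{th:cover}
Assume C1)--C3).
\begin{itemize}
\item[i)] If $Ee_1^2=\infty$, then $U_{n,a}$ and $U_n(\rho)$ each converge in distribution to the uniform law on $[0,1]$.
\item[ii)] If $Ee_1^2=\infty$, $Ee_1=0$ and $l$ is slowly varying, then $S_n(\mu,\rho)^2+F_p^{-1}\{U_n(\rho)\}\toind\chi^2_{p+1}$.
\item[iii)] If $Ee_1^2<\infty$, $\theta=(-Ee_1,1,0,\ldots,0)^\top$ and $a=(1,\ldots,1)^\top$, then $U_{n,a}$ has a nonuniform limit.
\end{itemize}
\end{theorem}

\begin{remark}
In case i), the $\alpha/2$ and $1-\alpha/2$ quantiles of $a^\top r$ under $\hat\pi_n$ cover $a^\top\rho$ with probability tending to $1-\alpha$, uniformly on compact parameter sets. No projection over the other coefficients is needed. The ellipsoid $\{r:U_n(r)\le1-\alpha\}$ covers $\rho$ in the same sense, and its $D$-radius is $O_p(1)$ by Theorem \ref{th:adapt}. In case ii),
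\[
\big\{(m,r):\ S_n(m,r)^2+F_p^{-1}\{U_n(r)\}\le F_{p+1}^{-1}(1-\alpha)\big\}
\]
is a uniformly valid joint region for $(\mu,\rho)$.
\end{remark}

\begin{remark}
Part iii) is the conflict between Bayesian and frequentist inference at a unit root that Sims and Uhlig (1991) described for Gaussian errors. Under C1)--C3), it is present for every density with finite variance and absent for every density with infinite variance.
\end{remark}

\subsection{Limit theory for the risk}

Let $\ell_n:\R^p\to[0,1]$ be continuous loss functions, with any scaling. For an estimator $\delta$, let $\mathcal R_{n,R}(\delta)$ be the average over $|h|\le R$ of $E\ell_n(\delta-\rho_h)$, computed under $\theta+N_nh$. Put
\[
\mathcal R_n^*=E\inf_u\int\ell_n(u-\rho_h)\,\pi_n^*(h)\,dh.
\]
This is the Pitman risk in the regression with known $f$. Let $\hat\delta_n$ minimize $u\mapsto\int\ell_n(u-r)\hat\pi_n(r)\,dr$ to within $1/n$.

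\begin{theorem}\label{th:risk}
Assume C1)--C3) and $Ee_1^2=\infty$. Then
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\Big\{\big|\inf_\delta\mathcal R_{n,R}(\delta)-\mathcal R_n^*\big|+\big|\mathcal R_{n,R}(\hat\delta_n)-\mathcal R_n^*\big|\Big\}=0.
\]
The infimum is over all estimators, including those that use $f$, $R$ and the center $\theta$.
\end{theorem}

\section{Detailed proofs of the main results}

The positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are meant for large $n$. For a sequence $u$, $\|u\|_J$ is its Euclidean norm over the index set $J$. We write $E_{t-1}$ for expectation given $\mathcal F_{t-1}=\sigma(e_s,e_s':s<t)$, and $H^j$ for the $L^2$ Sobolev space of order $j$.

\begin{proof}[Proof of Lemma \ref{lem:design}]
\emph{Step 1: weighted sums.} We have $G(x)=x^{-2}l(x)+P(|e_1|>x)$ and $G'(x)=-2x^{-3}l(x)$. By C3), $-xG'(x)/G(x)\ge\gamma$ on $[1,\infty)$ for some $\gamma>0$. Hence, for $\lambda,x,k\ge1$,
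\begin{equation}\label{feller}
G(\lambda x)\le\lambda^{-\gamma}G(x),\qquad P(|e_1|>x)\le x^{-\gamma},\qquad b_{\lambda k}\le\lambda^{1/\gamma}b_k.
\end{equation}
Put $m_k=E[e_1\one(|e_1|\le b_k)]$. Then $|m_k|\le b_k/\sqrt k$, and for $u\ge b_k$,
\begin{equation}\label{trunc}
|E[e_1\one(|e_1|\le u)]-m_k|\le u/k,\qquad l(u)\le u^2/k.
\end{equation}
If nonrandom vectors $c_s$ in a Hilbert space satisfy $\|c_s\|\le Ce^{-cs/k}$, then, uniformly in $k$ and $\{c_s\}$,
\begin{equation}\label{upper}
\sum_{s\ge1}c_s(e_s-m_k)=O_p(b_k).
\end{equation}
To see this, truncate $e_s$ at $u_s=Kb_ke^{cs/(2k)}$, where $K\ge1$. By \eqref{feller}, this changes some term with probability at most $CK^{-\gamma}$. By \eqref{trunc}, the truncated sum has second moment at most $CK^2b_k^2$.

Let $\varphi$ be the characteristic function of $e_1$, and $\bar\varphi(u)=\sup_{|v|\ge u}|\varphi(v)|$. For all real $u$, $E[(u-e_1')^2\one(|e_1'|\le1)]\ge cu^2$. So, for $0<|v|\le1$,
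\[
1-|\varphi(v)|^2=E[1-\cos v(e_1-e_1')]\ge cv^2l(1/|v|)\ge cG(1/|v|).
\]
Also $\bar\varphi(1)<1$. With \eqref{feller} this gives
\begin{equation}\label{cf}
\bar\varphi(\lambda/b_k)^k\le\exp\{-c\min(\lambda^\gamma,k)\},\qquad\lambda,k\ge1.
\end{equation}
Finally, let $\zeta=\beta+\sum_sc_se_s$ be a Euclidean vector with nonrandom $\beta,c_s$, and let $\omega$ be an independent standard normal vector. Then
\begin{equation}\label{ball}
P(|\zeta|\le\delta)\le2Ee^{-|\zeta|^2/(2\delta^2)}=2Ee^{i\omega^\top\zeta/\delta}\le2E\prod_s|\varphi(\omega^\top c_s/\delta)|.
\end{equation}

\emph{Step 2: separating the roots.} The roots $\lambda_i$ are bounded. Every subsequence has a further subsequence along which $p_1$ roots satisfy $|\lambda_i|\le1+C/n$ and the other $p_2$ satisfy $n(|\lambda_i|-1)\to\infty$. We work along it until Step 6. Let $\mathcal P_1(z)$ and $\mathcal P_2(z)$ be the products of $1-\lambda_iz$ over the two groups. With $B$ the lag operator, put $y^{(1)}=\mathcal P_2(B)y$ and $y^{(2)}=\mathcal P_1(B)y$, in the manner of Chan and Wei (1988). Then $\mathcal P_j(B)y_t^{(j)}=\mu+e_t$, with bounded initial values.

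The two polynomials are coprime. So $x_t$ is a nonrandom invertible transform of the vector consisting of $1$, the $p_1$ lags of $y^{(1)}$ and the $p_2$ lags of $y^{(2)}$. We construct a Euclidean norm on the coefficients of each block.

\emph{Step 3: the constant and the nonexplosive roots.} For $v\in\R^{1+p_1}$, write
\[
\zeta_t^v=v_0+\sum_{j=1}^{p_1}v_jy^{(1)}_{t-j}=\beta_t^v+\sum_{s<t}\psi^v_{t-s}(e_s-m_n),\qquad \|v\|_{(1)}^2=\|\beta^v\|^2+b_n^2\|\psi^v\|^2.
\]
Here $\beta^v,\psi^v$ are nonrandom and the norms are over $[1,n]$. Since $\sum_{j\ge1}v_jz^j=\mathcal P_1(z)\sum_t\psi_t^vz^t$, we have $\sum_{j\ge1}|v_j|\le C\|\psi^v\|$, and $\|\cdot\|_{(1)}$ is a norm. Apply \eqref{upper} with $k=n$ to an orthonormal basis of the space $\{\psi^v\}$. This gives $M_n=O_p(1)$ with
\begin{equation}\label{up1}
\|\zeta^v-\beta^v\|\le M_nb_n\|\psi^v\|\quad\text{for all }v.
\end{equation}

Each of the sequences $u=\beta^v,\psi^v$ has the form $u_t=c_1^\top F^{t-1}c_2$, where $F$ has order at most $q$ and spectral radius at most $1+C/n$. The Cayley--Hamilton theorem for $F^d$ gives
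\begin{equation}\label{rec}
|u_t|\le C\sum_{j=1}^q|u_{t-jd}|,\qquad 1\le d\le n,\quad t>qd.
\end{equation}
Iterating this with $d=\lfloor\epsilon n/q\rfloor$ shows that, for each $\epsilon\in(0,1)$,
\begin{equation}\label{double}
\|u\|\le C_\epsilon\|u\|_{[1,\epsilon n]}.
\end{equation}
For fixed $t$, C2) gives $|\beta_t^v-\beta_1^v|\le C_t(1+|m_n|)\|\psi^v\|=o(1)\|v\|_{(1)}$. Also $\sum_{t\le K}(\beta_t^v)^2\le\|v\|_{(1)}^2$ for arbitrarily large fixed $K$. It follows that, uniformly in $v$,
\begin{equation}\label{early}
\beta_t^v=o(1)\|v\|_{(1)},\qquad\zeta_t^v=o_p(1)\|v\|_{(1)}\qquad(t\text{ fixed}).
\end{equation}

Let $\mathcal I\subset[1,n]$ be an interval with at least $\epsilon n$ points, beginning at $t_0+1$. Fix $v$ with $b_n\|\psi^v\|=1$. We apply \eqref{ball} to $(\zeta_t^v)_{t\in\mathcal I}$, for which $\omega^\top c_s=X_s:=\sum_{t\in\mathcal I,\,t>s}\omega_t\psi^v_{t-s}$. Put $\nu=2q+2$ and $d=\lfloor\epsilon n/(\nu+1)\rfloor$.

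For $t_0<s\le t_0+\nu d$, the variable $X_s$ is conditionally normal given $\{\omega_t:t>s+d\}$. By \eqref{double}, its conditional variance is at least $c/b_n^2$. The conditioning determines $X_{s+d},X_{s+2d},\ldots$. Consider the $d$ disjoint progressions $\{s,s+d,\ldots,s+(\nu-1)d\}$ with $t_0<s\le t_0+d$. On each, the probability that all the variables $|X_\cdot|$ are below $\sqrt\delta/b_n$ is at most $C\delta^{q+1}$. By Markov's inequality, outside an event of probability $C\delta^{q+1}$, at least $d/2$ indices satisfy $|X_s|\ge\sqrt\delta/b_n$. Hence \eqref{ball} and \eqref{cf} give, for fixed $\delta\in(0,1)$ and large $n$, uniformly in $v$,
\[
P(\|\zeta^v\|_{\mathcal I}\le\delta)\le C\delta^{q+1}+2\exp(-c\delta^{-\gamma/2})\le C\delta^{q+1}.
\]

The set $\{v:b_n\|\psi^v\|=1,\ \|\beta^v\|_{\mathcal I}\le M+1\}$ has a $\delta/2$-net of at most $C_M\delta^{-q}$ points for the seminorm $\|\beta^v\|_{\mathcal I}+Mb_n\|\psi^v\|$. Suppose $M_n\le M$, $b_n\|\psi^v\|=1$ and $\|\zeta^v\|_{\mathcal I}\le\delta/2$. By \eqref{up1}, $v$ lies in this set and some net point $v'$ has $\|\zeta^{v'}\|_{\mathcal I}\le\delta$. The latter event has probability at most $C_M\delta$. Therefore $b_n\|\psi^v\|\le O_p(1)\|\zeta^v\|_{\mathcal I}$ uniformly in $v$.

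Split $[1,n/2]$ into $m+1$ nearly equal intervals. A set $J$ with $|J|\le m$ misses one of them. With $\mathcal J=[1,n/2]\setminus J$, the last bound and \eqref{up1} give
\[
b_n\|\psi^v\|+\|\beta^v\|_{\mathcal J}\le O_p(1)\|\zeta^v\|_{\mathcal J}.
\]
Bound the deleted entries of $\beta^v$ in increasing order of $t$, using \eqref{early} for $t\le q$ and \eqref{rec} with $d=1$ for $t>q$. With \eqref{double}, this gives $\|\beta^v\|\le C_m\|\beta^v\|_{\mathcal J}+o(1)\|v\|_{(1)}$. So, uniformly in $v$ and $|J|\le m$,
\begin{equation}\label{block1}
\|\zeta^v\|\le O_p(1)\|v\|_{(1)},\qquad\|v\|_{(1)}\le O_p(1)\|\zeta^v\|_{[1,n/2]\setminus J}.
\end{equation}

\emph{Step 4: the explosive roots.} Suppose $p_2\ge1$. In companion form, $W_t=FW_{t-1}+(\mu+e_t)\iota$, where $W_t=(y_t^{(2)},\ldots,y^{(2)}_{t-p_2+1})^\top$ and $\iota$ is the first unit vector. The matrix $(\iota,F\iota,\ldots,F^{p_2-1}\iota)$ is unitriangular and bounded. Solving for $F^{p_2-1}W_0$ in its columns gives $W_0=\sum_{0\le j<p_2}\alpha_jF^{-j}\iota$ with bounded $\alpha_j$.

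For $v\in\mathbb C^{p_2}$, put $\zeta_t^v=v^\top W_{t-1}$ and $\kappa_j^v=v^\top F^{n-1-j}\iota$ for $j\ge0$. The sequences $\kappa^v$ form a $p_2$-dimensional subspace $\mathcal K$ of $\ell^2$. The left shift $S$ acts on $\mathcal K$ as a contraction with eigenvalues $a_i=1/\lambda_i$. Extend the errors to all $s\ge1$, and set $\Xi(z)=\sum_j\alpha_jz^j+\sum_{s\ge1}(\mu+e_s)z^s$. This converges almost surely for $|z|<1$, and
\begin{equation}\label{repr}
\zeta_t^v=(\Xi(S)\kappa^v)_{n-t}-\sum_{s\ge t}(\mu+e_s)\kappa^v_{n-t+s}.
\end{equation}

Let $k_i=1/(1-|a_i|)$, so that $n/k_i\to\infty$. Let $\sigma_i=b_{k_i}+|\mu+m_{k_i}|/|1-a_i|$, and number the roots so that $\sigma_1\le\cdots\le\sigma_{p_2}$. By Schur's theorem, $\mathcal K$ has an orthonormal basis $\kappa^{(1)},\ldots,\kappa^{(p_2)}$ in which $S$ is upper triangular with diagonal $a_1,\ldots,a_{p_2}$. Define
\[
\|v\|_{(2)}^2=\sum_i\sigma_i^2|\langle\kappa^v,\kappa^{(i)}\rangle|^2.
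\]
Fix $i$. Let $S_i$ be the restriction of $S$ to the span of the first $i$ basis vectors, and let $k=\max_{j\le i}k_j$. Then $1\le b_k\le\sigma_i$. We claim that, with $c_0>0$ depending only on $p$,
\begin{equation}\label{op}
\|S_i^s\|\le2e^{-c_0s/k},\qquad|\mu+m_{k'}|\,\|(1-S_i)^{-1}\|\le C(\sigma_i+b_{k'})\quad(k'\ge k).
\end{equation}
For the first bound, $T=S_i^{\lceil Lk\rceil}$ is a contraction with spectral radius at most $e^{-L}$. By Cayley--Hamilton, $\|T^i\|\le(1+e^{-L})^p-1\le1/2$ for a suitable $L=L(p)$. For the second we use an argument of Davies and Simon (2006). The triangular matrix $(1-S_i)^{-1}$ has nonnegative Hermitian part, so its entries are at most $2\max_{j\le i}|1-a_j|^{-1}$ in modulus. Moreover $|m_{k'}-m_{k_j}|\le b_{k'}/k_j\le b_{k'}|1-a_j|$ by \eqref{trunc}. This proves \eqref{op}.

Centering the errors at $m_k$ and using \eqref{upper} and \eqref{op}, we get $\|\Xi(S_i)\|=O_p(\sigma_i)$. Next we bound $\Xi(a_i)$ from below. Since $|a_i|\ge c$, we have $|a_i|^s\ge c$ for $s\le\lceil k_i\rceil$. So one of $|\mathrm{Re}\,a_i^s|$ and $|\mathrm{Im}\,a_i^s|$ exceeds $c$ for at least $k_i/2$ values of $s$. By \eqref{ball},
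\[
P(|\Xi(a_i)|\le\delta b_{k_i})\le2E\,\bar\varphi\{c|\omega|/(\delta b_{k_i})\}^{k_i/2}.
\]
This tends to zero with $\delta$, uniformly in $k_i$: use \eqref{cf} for large $k_i$ and the Riemann--Lebesgue lemma for bounded $k_i$. Also \eqref{upper} gives $|\Xi(a_i)|\ge c|\mu+m_{k_i}|/|1-a_i|-O_p(b_{k_i})$. Together these yield $\sigma_i/|\Xi(a_i)|=O_p(1)$.

Thus the triangular matrix with columns $\Xi(S)\kappa^{(i)}/\sigma_i$ is $O_p(1)$, and so is its inverse. In other words, $\|\Xi(S)\kappa^v\|$ and $\|v\|_{(2)}$ are within $O_p(1)$ factors of each other, uniformly in $v$.

For $\kappa^v=\kappa^{(i)}$, the last sum in \eqref{repr} equals
\[
(\mu+m_n)\kappa_n'+\sum_{s\ge t}(e_s-m_n)\kappa^{(i)}_{n-t+s},\qquad\kappa'=(1-S_i)^{-1}\kappa^{(i)}.
\]
As a vector indexed by $t\le n$, the coefficient of $e_s$ has norm at most $\|S_i^{\max(n,s)}\|\le2e^{-c_0n/(2k)}e^{-c_0s/(2n)}$. Cayley--Hamilton for $S_i^d$ gives $|\kappa'_n|^2\le C\sum_{j=1}^p|\kappa'_{n-jd}|^2$ for $d\le n/(2p)$. Summing over these $d$,
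\[
\sqrt n\,|\kappa_n'|\le C\|\kappa'\|_{[n/2,n]}\le Ce^{-c_0n/(2k)}\|\kappa'\|.
\]
By \eqref{upper} and \eqref{op}, the last sum in \eqref{repr} therefore has norm $O_p\{(\sigma_i+b_n)e^{-c_0n/(2k)}\}$. This is $o_p(\sigma_i)$, because $b_n\le(n/k)^{1/\gamma}\sigma_i$.

Every $\kappa\in\mathcal K$ satisfies $\|\kappa\|_{[n/2,\infty)}=o(1)\|\kappa\|$. It also satisfies $|\kappa_j|\le C\sum_{s=1}^{p_2}|\kappa_{j+s}|$, by Cayley--Hamilton for $F$. So deleting $m$ entries reduces its norm by at most a factor $C_m$. We conclude that, uniformly in $v$ and $|J|\le m$,
\begin{equation}\label{block2}
\|\zeta^v\|_{[1,n]}\le O_p(1)\|v\|_{(2)},\quad\|\zeta^v\|_{[1,n/2]}=o_p(1)\|v\|_{(2)},\quad\|v\|_{(2)}\le O_p(1)\|\zeta^v\|_{[1,n]\setminus J}.
\end{equation}

\emph{Step 5: combining the blocks.} Choose real coordinates orthonormal for $\|v_1\|_{(1)}^2+\|v_2\|_{(2)}^2$. They define a normalization $N_n'$. By \eqref{block1} and \eqref{block2}, with probability as close to one as we wish and for suitable $c,C$,
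\[
\|\zeta^{v_1}+\zeta^{v_2}\|_{[1,n]\setminus J}\ge\max\big\{c\|v_1\|_{(1)}-o(1)\|v_2\|_{(2)},\ c\|v_2\|_{(2)}-C\|v_1\|_{(1)}\big\}.
\]
This gives ii) for $N_n'$. Properties i) and iii) follow from \eqref{early}, \eqref{block1} and \eqref{block2}.

The differences $e_s-e_s^*$ are independent, centered and bounded by $2K_n$, and they vanish for $s\le T_n$. For a unit vector in the first block, the coefficient of $e_s$ in $(\zeta_t^v)_{t\le n}$ has norm at most $1/b_n$. For $\kappa^v=\kappa^{(i)}/\sigma_i$ in the second, it has norm at most $2e^{-c_0s/k}/b_k$. Hence, for any $T_n\le n$,
\begin{equation}\label{close}
E\sum_t|z_t-z_t^*|^2\le CK_n^2\Omega(T_n),\qquad\Omega(T)=\sup_{k\ge1}kb_k^{-2}e^{-c_0T/k}.
\end{equation}

\emph{Step 6: removing the subsequence.} For a positive definite matrix $H$, let $\lambda_n(H)$ be the infimum of the $\lambda\ge1$ with $P(\lambda^{-1}H\le\sum x_tx_t^\top\le\lambda H)\ge2/3$. Choose $H_n$ with $\lambda_n(H_n)\le2\inf_H\lambda_n(H)$, and put $N_n=H_n^{-1/2}$. Along a subsequence as in Step 2, $\lambda_n(H_n)$ is bounded. Two events of probability $2/3$ must intersect, so $N_n^{-1}N_n'$ and its inverse are bounded there. Every subsequence thus has a further one along which i)--iii) and \eqref{close} hold for $N_n$. This proves i)--iii).

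If $Ee_1^2=\infty$, then $\Omega(T)\to0$ as $T\to\infty$. By iii), choose $T_n\to\infty$ so slowly that $\sum_{t\le T_n}|z_t|^2\toinp0$. Then choose $K_n\to\infty$ with $K_n^2\Omega(T_n)\to0$. Since $n/b_n^2\le e^{c_0}\Omega(T_n)$, iv) follows.
\end{proof}

Two more lemmas turn pointwise approximations of likelihoods into approximations of posteriors. Working with the square root of the likelihood follows Ibragimov and Has'minskii (1981). Call a sequence of random functions $\xi_n\ge0$ on $\R^q$ \emph{regular} if $\int|h|^2\xi_n^2$, $1/\int\xi_n^2$ and, for each $R$, $\|\xi_n\|_{H^1(|h|<R)}$ are all $O_p(1)$.

\begin{lemma}\label{lem:tail}
Assume C1)--C3). Let $R_n\to\infty$, with $R_n=\infty$ allowed. Let $\chi(x,d)>0$, which may depend on $n$, be locally $H^1$ in $d$ with derivative $\dot\chi$, and let $\chi(x,0)=1$. Suppose that, at $x=e_1$ and uniformly in $|d|\le R_n^2$,
\begin{equation}\label{kern}
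E\chi\le(1+d^2)^{-c},\quad E\chi^2\le(1+d^2)^{o(1)},\quad E\dot\chi^2\le C,\quad|E\chi\dot\chi|\le C\min(|d|,1).
\end{equation}
Then $\one(|h|\le R_n)\prod_{t\le n}\chi(e_t,h^\top z_t)$ is regular. The same holds with $(\varepsilon_t,z_t^*)$ in place of $(e_t,z_t)$.
\end{lemma}

\begin{proof}
We use only properties i) and ii) of Lemma \ref{lem:design}, the predictability of the design, and the independence of the current error from $\mathcal F_{t-1}$. These hold in both cases. Set $z_t=0$ from the first time that $\sum_{s\le t}|z_s|^2>M$. This preserves predictability, and for large $M$ it changes nothing with high probability.

Put $d_t=h^\top z_t$, $\xi_t=\prod_{s\le t}\chi(e_s,d_s)$ and $L_t=\sum_{s\le t}\log(1+d_s^2)$, and drop the index when $t=n$. Let $\nu=q/(q+2)$ and $\epsilon=c(1-\nu)/2$, with $c$ as in \eqref{kern}. Let $\partial$ be a partial derivative in $h$. Then
\begin{align*}
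E_{t-1}(\partial\xi_t)^2&\le(1+d_t^2)^{\epsilon/2}(\partial\xi_{t-1})^2+C\min(|d_t|,1)\,|\partial\xi_{t-1}|\,\xi_{t-1}|z_t|+C\xi_{t-1}^2|z_t|^2\\
&\le(1+d_t^2)^{\epsilon}(\partial\xi_{t-1})^2+C_1\xi_{t-1}^2|z_t|^2.
\end{align*}
The second line uses $(1+d^2)^\epsilon-(1+d^2)^{\epsilon/2}\ge(\epsilon/4)\min(d^2,1)$. Consequently
\[
e^{cL_t}\xi_t,\qquad e^{-\epsilon L_t}\xi_t^2,\qquad e^{-\epsilon L_t}\Big\{(\partial\xi_t)^2+C_1\xi_t^2\Big(M-\sum_{s\le t}|z_s|^2\Big)\Big\}
\]
are nonnegative supermartingales. For $|h|\le2R_n$ this gives
\begin{equation}\label{super}
E[e^{cL}\xi]\le1,\qquad E[e^{-\epsilon L}(\xi^2+|\nabla\xi|^2)]\le C.
\end{equation}
Since $L\le M|h|^2$, the local Sobolev norms are $O_p(1)$. Integration along a segment gives $E(\xi(h)-1)^2\le C|h|^2$ for $|h|\le1$. So the average of $(\xi-1)^2$ over $|h|\le\delta$ is below $1/4$ with probability at least $1-C\delta^2$. Hence $1/\int\xi^2=O_p(1)$.

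For the tails, the Cauchy--Schwarz inequality gives $|\nabla L|\le2\sqrt{ML}$. On a unit cube $\Gamma$ we therefore have $L\le2L_\Gamma+2qM$, where $L_\Gamma=\min_\Gamma L$. If $\Gamma$ meets $\{|h|\le R_n\}$, then \eqref{super} provides a variable $V_\Gamma$ with $EV_\Gamma\le C$ and
\[
\|\xi\|_{H^1(\Gamma)}\le e^{\epsilon L_\Gamma}V_\Gamma,\qquad\|\xi\|_{L^1(\Gamma)}\le e^{-cL_\Gamma}V_\Gamma.
\]
The Gagliardo--Nirenberg inequality $\|\xi\|_{L^2(\Gamma)}\le C\|\xi\|_{H^1(\Gamma)}^\nu\|\xi\|_{L^1(\Gamma)}^{1-\nu}$ now gives $\|\xi\|_{L^2(\Gamma)}\le Ce^{-\epsilon L_\Gamma}V_\Gamma$.

Fix $m$ with $2m\epsilon>q+1$. By Lemma \ref{lem:design} ii), for small $\delta$ the following holds with high probability, for all $h$:
\[
e^{L(h)}\ge\frac1{m!}\sum_{t_1,\ldots,t_m\text{ distinct}}d_{t_1}^2\cdots d_{t_m}^2\ge\frac{(\delta|h|^2)^m}{m!}.
\]
Sum over the lattice cubes that meet $\{|h|\le R_n\}$. Restricted to this event, $\sum_\Gamma(\max_\Gamma|h|)\|\xi\|_{L^2(\Gamma)}$ has bounded expectation. Thus $\int_{|h|\le R_n}|h|^2\xi^2=O_p(1)$.
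\end{proof}

\begin{lemma}\label{lem:comp}
i) Let $a_t,a_t'\ge-1$ be adapted arrays with
\[
\sum_t\{E_{t-1}a_t^2+|E_{t-1}a_t|\}=O_p(1),\qquad\sum_t\{E_{t-1}(a_t-a_t')^2+|E_{t-1}(a_t-a_t')|\}\toinp0.
\]
Then $\sum a_t$ and $\sum a_t^2$ are $O_p(1)$, and $\prod(1+a_t)-\prod(1+a_t')\toinp0$.

ii) Let $\xi_n,\tilde\xi_n$ be regular, and suppose $\xi_n(h)-\tilde\xi_n(h)\toinp0$ for each $h$. Then
\[
\int(1+|h|)\,\Big|\frac{\xi_n^2}{\int\xi_n^2}-\frac{\tilde\xi_n^2}{\int\tilde\xi_n^2}\Big|\,dh\toinp0.
\]
\end{lemma}

\begin{proof}
i) Stop the predictable sums at a fixed level, and apply the inequalities of Chebyshev and Markov. This shows that $\sum a_t$ and $\sum a_t^2$ are $O_p(1)$, while $\sum(a_t-a_t')$ and $\sum(a_t-a_t')^2$ are $o_p(1)$. Write $\prod(1+a_t)=e^{\sum a_t}\prod F(a_t)$ with $F(x)=(1+x)e^{-x}$. On $[-1,\infty)$ we have $0\le F\le1$ and $|F'(x)|\le3|x|$. Hence
\[
\Big|\prod F(a_t)-\prod F(a_t')\Big|\le3\sum(|a_t|+|a_t'|)|a_t-a_t'|\toinp0.
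\]

ii) By Fubini's theorem, $E\int_{|h|\le R}\min(|\xi_n-\tilde\xi_n|,1)\to0$. By the Sobolev embedding, both functions are $O_p(1)$ in $L^{2+\delta}(|h|\le R)$ for some $\delta>0$. So their difference is $o_p(1)$ in $L^2(|h|\le R)$. The weighted integrals over $|h|>R$ are $O_p(1)/R$, and the normalizing constants are bounded away from zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exo}]
Put $w=\sqrt f$, so that $w\in H^1(\R)$ and $\|w'\|_2^2=I_f/4$. Let
\[
\chi_0(x,d)=w(x-d)/w(x),\qquad A(d)=E\chi_0(e_1,d)=\int w(x)w(x-d)\,dx.
\]
Then $E\chi_0^2=1$, $E\chi_0\dot\chi_0=0$ and $E\dot\chi_0^2=I_f/4$. The function $A$ is even, with $|A'(d)|\le I_f|d|/4$, $1-A(d)\sim I_fd^2/8$ at zero, and $A<1$ elsewhere. By Cauchy--Schwarz, $A(d)\le2P(|e_1|>|d|/2)^{1/2}$. Hence
\begin{equation}\label{aff}
A(d)\le1-c\min(d^2,1),\qquad A(d)\le C|d|^{-\gamma/2}.
\end{equation}
These two bounds imply $A(d)\le(1+d^2)^{-c}$. By Lemma \ref{lem:tail} with $R_n=\infty$, both $\sqrt{Z_n}$ and $\sqrt{Z_n^*}$ are regular.

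i) Let $h_n$ be bounded, and put $d_t=h_n^\top z_t$ and $d_t^*=h_n^\top z_t^*$. Take $a_t=\chi_0(e_t,d_t)-1$ and $a_t'=\chi_0(\varepsilon_t,d_t^*)-1$. Then
\[
E_{t-1}a_t^2+|E_{t-1}a_t|\le Cd_t^2,\qquad|E_{t-1}(a_t-a_t')|\le C|d_t-d_t^*|(|d_t|+|d_t^*|).
\]
For each $M$, the functions $\{w(\cdot-d)-w\}/d$ with $0<|d|\le M$ form a relatively compact set in $L^2$. So the variables $\{\chi_0(e_1,d)-1\}^2/d^2$ are uniformly integrable. For $t>T_n$, $P(e_t\ne\varepsilon_t)\le2P(|e_1|>K_n)\to0$. Since $\max|d_t|=O_p(1)$, it follows that, uniformly in $t$,
\[
E_{t-1}(a_t-a_t')^2\le C(d_t-d_t^*)^2+\{C\one(t\le T_n)+o_p(1)\}d_t^2.
\]
Lemmas \ref{lem:design} iv) and \ref{lem:comp} i) give $\sqrt{Z_n(h_n)}-\sqrt{Z_n^*(h_n)}\toinp0$. The statement on posteriors follows from Lemma \ref{lem:comp} ii).

We next show that $Z_n^*(h_n)$ is uniformly integrable. A change of variables, given the design, yields
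\[
E[Z_n^*(h_n)\one\{Z_n^*(h_n)>M\}]=P\{Z_n^*(-h_n)<1/M\}.
\]
Put $a_t''=\chi_0(\varepsilon_t,-d_t^*)-1$. For $\delta\le1/2$,
\[
P\{\chi_0(e_1,d)<\delta\}\le4E[(\chi_0-1)^2\one(\chi_0<\delta)].
\]
By the positivity of $f$ and the uniform integrability above, this is $o(1)d^2$ as $\delta\to0$, uniformly for bounded $d$. So $\min_t(1+a_t'')\ge\delta$ with high probability when $\delta$ is small. On that event $\frac12\log Z_n^*(-h_n)\ge\sum a_t''-C_\delta\sum(a_t'')^2$, and the right side is $O_p(1)$. This proves uniform integrability.

Both likelihood ratios have mean one, so
\[
E|Z_n(h_n)-Z_n^*(h_n)|=2E\{Z_n^*(h_n)-Z_n(h_n)\}_+\to0.
\]
By sufficiency, the two experiments are equivalent to the families $\{Z_n(h)\,dP\}$ and $\{Z_n^*(h)\,dP\}$ on the common probability space. Their Le Cam distance therefore tends to zero.

ii) Let $\sigma^2=\mathrm{Var}(e_1)$ and $\Delta y_t=y_t-y_{t-1}$. Consider the normalization
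\[
z_t=\Big(\frac1{\sqrt n},\ \frac{y_{t-1}}{\sigma n},\ \frac{\Delta y_{t-1}}{\sigma\sqrt n},\ldots,\frac{\Delta y_{t-p+1}}{\sigma\sqrt n}\Big)^\top.
\]
The score $\upsilon_t=-f'(e_t)/f(e_t)$ has mean zero, variance $I_f$ and covariance one with $e_t$. Let $W,B$ be standard Brownian motions with correlation $\varrho=1/(\sigma\sqrt{I_f})>0$, and let $\mathbf W=(1,W)^\top$. The standard limits for a finite variance random walk (Chan and Wei, 1988) give $\max|z_t|\toinp0$ and, jointly,
\begin{equation}\label{cw}
\sum z_tz_t^\top\toind\mathrm{diag}\Big(\int_0^1\mathbf W\mathbf W^\top,\ \mathrm{Id}_{p-1}\Big),\qquad I_f^{-1/2}\sum z_t\upsilon_t\toind\Big(\int_0^1\mathbf W^\top dB,\ \mathcal N^\top\Big)^\top,
\end{equation}
with $\mathcal N$ standard normal. In particular, this normalization differs from $N_n$ by a bounded matrix with bounded inverse.

With $d_t=h^\top z_t$, differentiability of $w$ in $L^2$ gives $\max|a_t|=o_p(1)$ and
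\[
\sum a_t=\tfrac12\sum d_t\upsilon_t-\tfrac18I_f\sum d_t^2+o_p(1),\qquad\sum a_t^2=\tfrac14I_f\sum d_t^2+o_p(1).
\]
We obtain the usual expansion (see Jeganathan, 1995)
\begin{equation}\label{laq}
\log Z_n(h)=\sum d_t\upsilon_t-\tfrac12I_f\sum d_t^2+o_p(1).
\end{equation}
Take $h=(0,u,0,\ldots,0)^\top$ with $u\ne0$ small. Put $\alpha=u/(2\sigma)$ and $\nu=(\alpha^2+u^2I_f/4)^{1/2}$. Since $\sqrt{Z_n(h)}$ is bounded in $L^2$, its mean converges to that of its limit. By Girsanov's theorem and the Cameron--Martin formula,
\begin{align*}
E\sqrt{Z_n(h)}&\to E\exp\Big(\tfrac12u\sqrt{I_f}\int_0^1W\,dB-\tfrac14u^2I_f\int_0^1W^2\Big)\\
&=E\exp\Big(\tfrac\alpha2\{W(1)^2-1\}-\tfrac{\nu^2}2\int_0^1W^2\Big)=e^{-\alpha/2}\Big(\cosh\nu-\frac\alpha\nu\sinh\nu\Big)^{-1/2}.
\end{align*}
The values at $u$ and $-u$ agree only if $\tanh(\alpha)/\alpha=\tanh(\nu)/\nu$. This is false, because $\nu>|\alpha|$. On the other hand, $E\sqrt{Z_n^*(h)}=E\prod A(h^\top z_t^*)$ is even in $h$. Hellinger affinities are uniformly continuous in the Le Cam distance, so that distance cannot tend to zero.
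\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $\Psi(u)=(1+u^2)^{1/2}$. Choose $c_*$ with $E\Psi'(e_1-c_*)=0$, and put $u_t=e_t-c_*$. The function $Q(h)=\sum\{\Psi(u_t-h^\top z_t)-\Psi(u_t)\}$ is convex and vanishes at zero. Its minimizer $\tilde h$ satisfies $D(\tilde\rho-\rho)^2\le\sum(\tilde h^\top z_t)^2$. So it suffices to show that $Q>0$ on a large sphere with high probability.

Stop the design at level $M$ as before, and work on the event $\sum z_tz_t^\top\ge\delta\,\mathrm{Id}$. For small $\kappa>0$, let $\mathcal H=\{t:|z_t|>\kappa\}$. This set is predictable and has at most $M/\kappa^2$ elements. Hence $V_n=\sum_{\mathcal H}(1+2|u_t|)=O_p(1)$ for fixed $\kappa$. We use the first of the following bounds on $\mathcal H$ and the second off it:
\[
\Psi(u-d)-\Psi(u)\ge|d|-2|u|-1,\qquad\Psi(u-d)-\Psi(u)\ge-d\Psi'(u)+c\one(|u|\le1)\min(d^2,|d|).
\]
For $|v|=1$, put $\lambda^2=\sum_{t\notin\mathcal H}(v^\top z_t)^2$. If $R\kappa\ge1$, then
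\begin{equation}\label{pil}
\frac{Q(Rv)}R\ge(\delta-\lambda^2)_+^{1/2}-\frac{V_n}R-\Big|\sum_{t\notin\mathcal H}v^\top z_t\Psi'(u_t)\Big|+\frac c\kappa\sum_{t\notin\mathcal H}(v^\top z_t)^2\one(|u_t|\le1).
\end{equation}
Theorem 1 of Abbasi-Yadkori, P\'al and Szepesv\'ari (2011) gives the following. Let $\zeta_t$ be predictable vectors, let $\eta_t$ be martingale differences with $|\eta_t|\le1$, and put $V=\kappa\,\mathrm{Id}+\sum\zeta_t\zeta_t^\top$. Then, with probability at least $1-\epsilon$,
\[
\Big|V^{-1/2}\sum\zeta_t\eta_t\Big|^2\le\log\det(V/\kappa)+2\log(1/\epsilon).
\]
So the absolute value in \eqref{pil} is at most $C\{(\lambda^2+\kappa)\log(1/\kappa)\}^{1/2}$. Since $\sum_{t\notin\mathcal H}|z_t|^4\le M\kappa^2$, Chebyshev's inequality shows that the last sum is at least $(c\lambda^2-C\kappa)_+$. Both bounds hold for all $v$ with high probability, with constants free of $\kappa$.

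Take $\kappa$ small and then $R$ large. If $\lambda^2\le\sqrt\kappa$, the first term in \eqref{pil} exceeds the two negative terms. If $\lambda^2>\sqrt\kappa$, the last term is at least $c\kappa^{-1/2}$ and exceeds them. Hence $Q(Rv)>0$ for every unit vector $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
\emph{Step 1: replacing $f$ by $g=f*\phi_n+\eta$.} Since $f'=2ww'\in L^2$, we have $\|f*\phi_n-f\|_\infty\le C\eta^2$ and $\|f*\phi_n-f\|_2\le C\eta^4$. Hence $f\le g\le f+2\eta$. Put $v_n=\sqrt g-\sqrt\eta$ and $u_n=f/\sqrt g\le w$.

We have $v_n\to w$ pointwise and $\|v_n\|_2\le1$. Also $\|v_n'\|_2\le\|w'\|_2$, because convolution does not increase Fisher information. So $v_n\to w$ weakly, and then strongly, in $H^1$. From $u_n'=2(f/g)^{1/2}w'-(f/g)v_n'$ and dominated convergence, $u_n\to w$ in $H^1$ as well. Define
\[
A_n(d)=E\{g(e_1-d)/g(e_1)\}^{1/2}=1+\langle u_n,v_n(\cdot-d)-v_n\rangle.
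\]
Its first two derivatives are $-\langle u_n,v_n'(\cdot-d)\rangle$ and $-\langle u_n',v_n'(\cdot-d)\rangle$. Thus $A_n\to A$ uniformly, together with two derivatives.

Let $\tau_n=-A_n'(0)=\frac12\int fg'/g$. Since $g(\pm\infty)=\eta$, we have $\int(g-\eta)g'/g=0$. Hence $2\tau_n=\int(f-f*\phi_n)g'/g=O(\eta^3)$. Set
\[
\chi_n(x,d)=e^{\tau_nd}\{g(x-d)/g(x)\}^{1/2},\qquad R_n=\log^2n.
\]
We check \eqref{kern} on $|d|\le R_n^2$, where $\tau_nd\to0$ uniformly. On this range $\bar A_n(d)=E\chi_n=e^{\tau_nd}A_n(d)$ converges to $A$ with two derivatives. Also $\bar A_n(0)=1$ and $\bar A_n'(0)=0$. Therefore
\begin{equation}\label{an}
|\bar A_n(d)-A(d)|\le o(1)\min(d^2,1),\qquad|\bar A_n'(d)|\le C\min(|d|,1).
\end{equation}
For $1\le|d|\le R_n^2$, use $\sqrt g\le w+\sqrt{2\eta}$ and split $\int u_n$ at $|x|=|d|$. This gives
\[
A_n(d)\le A(d)+\sqrt{2\eta}\int u_n\le A(d)+2\sqrt{\eta|d|}+\sqrt2\,P(|e_1|>|d|)\le C|d|^{-\gamma/2}.
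\]
So $\bar A_n$ satisfies both bounds in \eqref{aff}, and the first condition in \eqref{kern} holds. On the whole range,
\[
E\chi_n^2\le e^{2\tau_nd}\{1+2E[\eta/g(e_1)]\}=1+o(1).
\]
This is the second condition for $|d|\ge1$. The identity
\[
w\dot\chi_n=\tau_nw\chi_n-e^{\tau_nd}(f/g)^{1/2}v_n'(\cdot-d)
\]
gives the third. It also shows that $w\dot\chi_n\to-w'(\cdot-d)=w\dot\chi_0$ in $L^2$, uniformly for bounded $d$. Integrating in $d$,
\begin{equation}\label{l2}
E(\chi_n-\chi_0)^2=o(1)d^2\quad\text{uniformly for bounded }d.
\end{equation}
For $|d|\le1$, \eqref{an} and \eqref{l2} give $E\chi_n^2=2\bar A_n-1+E(\chi_n-1)^2=1+o(1)d^2$. This completes the second condition. The fourth follows from $E\chi_n\dot\chi_n=\bar A_n'+E(\chi_n-1)\dot\chi_n$.

By Lemma \ref{lem:tail}, $\xi_n(h)=\one(|h|\le R_n)\prod\chi_n(e_t,h^\top z_t)$ is regular. By \eqref{an}, \eqref{l2} and both parts of Lemma \ref{lem:comp},
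\begin{equation}\label{smooth}
\int(1+|h|)\,\Big|\frac{\xi_n^2}{\int\xi_n^2}-\pi_n\Big|\,dh\toinp0.
\end{equation}

\emph{Step 2: separating the intercept.} Put $d_t(r)=\check Y_t^\top(r-\rho)$, so that $\sum d_t(r)=0$. The equations $h^\top z_t=\alpha+d_t(r)$ define an affine change of variables from $h$ to $(\alpha,r)$, with $r=\rho_h$. By Lemma \ref{lem:design}, $|h|^2$ and $n\alpha^2+D(r-\rho)^2$ are within $O_p(1)$ factors of each other. Let
\[
\mathcal W=\{|\alpha|\le n^{-1/2}\log n,\ D(r-\tilde\rho)\le\log n\}.
\]
By Lemma \ref{lem:pilot}, with probability tending to one, $\mathcal W$ contains any given ball and lies in $\{|h|\le R_n\}$. So \eqref{smooth} remains true with $\xi_n$ restricted to $\mathcal W$.

Point evaluations are uniformly bounded functionals on $H^1(\R)$. Hence the map $\psi\mapsto\sum_tz_t\{\psi(e_t)-\int\psi f\}$ is a Hilbert space valued martingale, and stopping shows that its norm is $O_p(1)$. Since $\sum d_t(r)=0$, we get, simultaneously for all $r$ and $\psi\in H^1$,
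\begin{equation}\label{lin}
\Big|\sum_td_t(r)\psi(e_t)\Big|\le O_p(1)\,D(r-\rho)\,\|\psi\|_{H^1}.
\end{equation}

The function $1/g$ and its first three derivatives are bounded by $C\eta^{-16}$, and $\|g'\|_{H^3}\le C\eta^{-12}$. So $\Lambda=\log g$ satisfies $\|\Lambda'\|_{H^3}\le Cn^{0.28}$. By Taylor's formula and \eqref{lin}, uniformly on $\mathcal W$,
\begin{align*}
&\sum_t\{\Lambda(e_t-\alpha-d_t)-\Lambda(e_t-\alpha)-\Lambda(e_t-d_t)+\Lambda(e_t)\}\\
&\qquad=\alpha\sum_td_t\Lambda''(e_t)+O\Big(\|\Lambda'''\|_\infty\sum_t|\alpha d_t|(|\alpha|+|d_t|)\Big)=O_p(n^{-0.22}\log^3n).
\end{align*}
The exponential factors in $\xi_n^2$ multiply to $e^{2n\tau_n\alpha}$. Hence, for a function $H_n$ of $\alpha$ alone,
\begin{equation}\label{fact}
\xi_n^2=\{1+o_p(1)\}\,H_n(\alpha)\prod_tg(e_t-d_t(r))\quad\text{uniformly on }\mathcal W.
\end{equation}

\emph{Step 3: replacing $g$ by $\hat g$.} We have $y_t-\check Y_t^\top r=c_n+e_t-d_t(r)$, where $c_n$ depends on neither $t$ nor $r$. This quantity cancels in $\hat g(y_t-\check Y_t^\top r)$, so we may take it to be zero. A variance computation and Lemma \ref{lem:pilot} give
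\[
\|\hat g-g\|_{H^3}\le\frac1n\sum_t|d_t(\tilde\rho)|\,\|\phi_n\|_{H^4}+O_p(n^{-1/2})\|\phi_n\|_{H^3}=O_p(n^{-1/2}\eta^{-18}).
\]
Thus $\|(\hat g-g)/g\|_{H^3}=O_p(n^{-0.16})$. As $H^3$ is a Banach algebra, the same bound holds for $\Delta=\log(\hat g/g)$. By \eqref{lin}, uniformly on $\mathcal W$,
\[
\Big|\sum_t\{\Delta(e_t-d_t)-\Delta(e_t)\}\Big|\le\Big|\sum_td_t\Delta'(e_t)\Big|+\|\Delta''\|_\infty\sum_td_t^2=O_p(n^{-0.16}\log^2n).
\]
With \eqref{fact}, this shows that the $r$-marginal of the normalized restriction of $\xi_n^2$ to $\mathcal W$ equals $\{1+o_p(1)\}\hat\pi_n(r)$, uniformly in $r$. Both assertions now follow from \eqref{smooth}, regularity, and the bound $D(\rho_h-\rho)\le O_p(1)|h|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cover}]
i) We first recall the argument of Pitman (1939) for the regression. Write $\varepsilon_t=\hat h^\top z_t^*+\varepsilon_t^\perp$, where $\hat h$ is the least squares coefficient. Given $\{e_t^*\}$ and $\varepsilon^\perp$, the vector $\hat h$ has density $\varpi(u)\propto\prod f(\varepsilon_t^\perp+u^\top z_t^*)$, and $\pi_n^*(h)=\varpi(\hat h-h)$. Let $\bar h=\hat h-\int u\varpi(u)\,du$ be the mean of $\pi_n^*$. It exists with probability tending to one; otherwise put $\bar h=\hat h$.

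The law of $\bar h-h$ under $\pi_n^*$ is then the conditional sampling law of $\bar h$. Let $\psi$ be a function that depends only on $\{e_t^*\}$ and has level sets of Lebesgue measure zero. It follows that
\begin{equation}\label{pit}
\pi_n^*\{h:\psi(\bar h-h)\le\psi(\bar h)\}\ \text{ is uniform on }[0,1]\text{ and independent of }\{e_t^*\}.
\end{equation}
Take $\psi(h)=-a^\top(\rho_h-\rho)$. By Theorems \ref{th:exo} and \ref{th:adapt}, the resulting variable differs from $U_{n,a}$ by $o_p(1)$.

Next let $\psi(h)$ be the Euclidean norm of the vector $(h^\top z_t^*)_{t\le n}$ after centering, and call the resulting variable $U_n^*$. Lemma \ref{lem:design} iv) and the weighted bounds in Theorems \ref{th:exo} and \ref{th:adapt} give
\[
|D(\rho_h-\hat\rho)-\psi(\bar h-h)|\le o_p(1)(1+|h|).
\]
The quadratic form $\psi^2$ has rank $p$. By interlacing, its nonzero eigenvalues and their reciprocals are $O_p(1)$. So the set $\{|h|\le R:|\psi(\bar h-h)-\psi(\bar h)|\le\epsilon\}$ has volume $O_p(1)\epsilon$. Also $\pi_n^*$ is tight, and is $O_p(1)$ in $L^{1+\delta}(|h|\le R)$ for some $\delta>0$. Hence $U_n(\rho)-U_n^*\toinp0$.

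ii) For centered errors with slowly varying $l$, $\sum e_t/(\sum e_t^2)^{1/2}\toind N(0,1)$ and $\sum e_t^2/b_n^2\toinp G(1)$; see Gin\'e, G\"otze and Mason (1997). By \eqref{swap}, both $\sum(e_t-e_t^*)$ and $\{\sum(e_t-e_t^*)^2\}^{1/2}$ are $O_p(K_n\sqrt n)=o_p(b_n)$. So $S_n(\mu,\rho)$ differs by $o_p(1)$ from a function of $\{e_t^*\}$. By \eqref{pit}, that function is independent of $U_n^*$, and the claim follows.

iii) Let $\tilde\xi_n^2$ be the exponential of the quadratic function in \eqref{laq}. By \eqref{cw}, $\tilde\xi_n$ is regular. Lemma \ref{lem:comp} ii) and Theorem \ref{th:adapt} then give $U_{n,a}\toind\Phi(-\tau)$, where $\Phi$ is the normal distribution function. With $\check W=W-\int_0^1W$,
\[
\tau=\frac{\int_0^1\check W\,dB}{\|\check W\|_2}=\varrho\,\frac{V-1/2}{\|\check W\|_2}+\sqrt{1-\varrho^2}\,\mathcal N_0,\qquad V=W(1)\Big\{\frac{W(1)}2-\int_0^1W\Big\}.
\]
Here $\mathcal N_0$ is standard normal and independent of $W$. Replace $W(s)$ by $W(1-s)-W(1)$ and $\mathcal N_0$ by $-\mathcal N_0$. This preserves the joint law and $\|\check W\|_2$, and changes the sign of $V$. It produces a copy $\tau'$ of $\tau$ with $\tau+\tau'=-\varrho/\|\check W\|_2<0$. So $\tau$ cannot be standard normal.
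\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}]
For a law $\Pi$ on $\R^p$, let $v(\Pi)=\inf_u\int\ell_n(u-r)\,\Pi(dr)$. This functional is translation invariant and $1$-Lipschitz in total variation. We apply it to laws of $h$ through $r=\rho_h$. Let $\bar P$ and $\bar P^*$ be the averages of $Z_n(h)\,dP$ and $Z_n^*(h)\,dP$ over $|h|\le R$. Let $\pi_{n,R}$ be $\pi_n$ conditioned on that ball. By Bayes' formula,
\[
\mathcal R_{n,R}(\delta)=\bar E\int\ell_n(\delta-\rho_h)\,\pi_{n,R}(dh),\qquad\inf_\delta\mathcal R_{n,R}(\delta)=\bar Ev(\pi_{n,R}).
\]
By Theorem \ref{th:exo}, $\bar P-\bar P^*\to0$ in total variation. By the uniform integrability shown in its proof, both measures are contiguous to $P$. So the approximations in Theorems \ref{th:exo} and \ref{th:adapt} hold under them as well. The total variation distance between $\pi_{n,R}$ and $\pi_n$ is $\pi_n(|h|>R)$. Hence both $\inf_\delta\mathcal R_{n,R}(\delta)$ and $\mathcal R_{n,R}(\hat\delta_n)$ lie within $\bar E^*\pi_n^*(|h|>R)+o(1)$ of $\bar E^*v(\pi_n^*)$.

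Under $Z_n^*(h)\,dP$, the random measure $\pi_n^*$ has the law that its translate by $h$ has under $P$. Thus $\bar E^*v(\pi_n^*)=\mathcal R_n^*$, and for $R\ge1$,
\[
\bar E^*\pi_n^*(|h|>R)\le E\pi_n^*(|h|>\sqrt R)+qR^{-1/2}.
\]
By regularity, the right side vanishes as $n\to\infty$ and then $R\to\infty$.
\end{proof}

\section{Concluding remarks}

Under C1)--C3), infinite variance removes the effect of feedback on local inference in an autoregression. The lags may then be treated as exogenous, wherever the roots lie. One estimated posterior provides both uniformly valid confidence sets and estimators with optimal local average risk.

The results have several limits. The uniformity concerns the parameters and initial values for a fixed $f$. It cannot extend to all infinite variance densities at once: a Cauchy component of weight $o(1/n)$ added to a normal density leaves the failure in Theorem \ref{th:cover} iii) in place. The lower bound of Theorem \ref{th:risk} also applies to the local maximum risk, but we prove attainment only for the average risk. The tuning exponents were chosen to simplify the proof and are not recommendations for finite samples. Dependent errors, and tails outside the Feller class, are not covered.

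\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.
\item Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30, 676--687.
\item Andrews, B., Calder, M. and Davis, R. A. (2009). Maximum likelihood estimation for $\alpha$-stable autoregressive processes. \emph{Ann. Statist.} 37, 1946--1982.
\item Andrews, D. W. K., Li, M. and Zheng, Y. (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16, 367--401.
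\item Davies, E. B. and Simon, B. (2006). Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. \emph{J. Approx. Theory} 141, 189--213.
\item Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.
\item Feller, W. (1967). On regular variation and local limit theorems. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} II(1), 373--388.
\item Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.
\item Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76, 1103--1142.
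\item Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. \emph{Econometric Theory} 11, 818--887.
\item Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canad. J. Statist.} 17, 261--278.
\item Koul, H. L. and Pflug, G. C. (1990). Weakly adaptive estimators in explosive autoregression. \emph{Ann. Statist.} 18, 939--960.
\item Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
\item Liu, Q. and Liu, X. (2018). Limit theory for an AR(1) model with intercept and a possible infinite variance. arXiv preprint.
\item Liu, X. and Peng, L. (2019). Asymptotic theory and unified confidence region for an autoregressive model. \emph{J. Time Series Anal.} 40, 43--65.
\item Magdalinos, T. and Petrova, K. (2025). Uniform inference with general autoregressive processes. Federal Reserve Bank of New York Staff Report 1151.
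\item Mikusheva, A. (2007). Uniform inference in autoregressive models. \emph{Econometrica} 75, 1411--1452.
\item Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.
\item Sims, C. A. and Uhlig, H. (1991). Understanding unit rooters: a helicopter tour. \emph{Econometrica} 59, 1591--1599.
\item Sohrabi, M. and Zarepour, M. (2015). Asymptotic theory for M-estimates in unstable AR($p$) processes with infinite variance innovations. arXiv:1506.05830.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\end{list}

\end{document}
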